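\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Learning Gaussian Networks Without Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider data from a Gaussian belief network with $n$ variables, at most $d$ parents per variable, and unknown structure. Fitting the complete network takes order $n^2$ cases, and no efficient way is known to find the best sparse structure. We show that, for every fixed $d$, a single convex program of polynomial size learns the distribution to Kullback--Leibler divergence $\epsilon$ from
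\[
O\!\left( \big(n\sqrt{1+\Lambda}/\epsilon\big)^{2-1/(d+1)}\, d\log n \right)
\]
cases, where $\Lambda$ is at most the {\em logarithm} of the condition number. We need no variable ordering, no faithfulness, no equality of variances, and no bound on the number of children. Given $m$ cases from an arbitrary normal distribution, the same program comes within $O(n\sqrt{d\log n/m})$ of the best network with $d$ parents per variable. For fixed $d$, no procedure that selects such a network, including exhaustive search, can improve this second guarantee by more than a factor of order $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

A common way to learn a Bayesian network is to define a metric on network structures and to search for a structure with a high score. Geiger and Heckerman (1994) supplied the standard metric for normal data, and they ended their paper with a doubt about its use. A complete network on $n$ Gaussian variables has only order $n^2$ parameters and can be fitted with no search at all. A sparse network has fewer parameters, but it must be found by heuristic search in an exponentially large space. They asked whether the mistakes of the search might cost more than the sparsity saves.

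We study a worst-case form of this question. Suppose that the data come from a network with at most $d$ parents per variable, where $d$ is fixed. The complete network needs order $n^2$ cases to predict accurately. Can a polynomial-time method do with $n^{2-c}$ cases, for some $c>0$?

Earlier positive answers rest on additional knowledge. A nearly linear number of cases suffices when the structure is given (Bhattacharyya et al., 2022), or when it is a tree or a polytree with known skeleton (Wang et al., 2024). The structure can be recovered efficiently under degree bounds and strong faithfulness (Kalisch and B\"uhlmann, 2007), or when the conditional variances are equal and no coefficient is small (Ghoshal and Honorio, 2017; Daskalakis et al., 2025). One may also ignore the arc directions and estimate a sparse precision matrix (Rothman et al., 2008). The guarantees for that approach deteriorate polynomially with the condition number, which is already of order $n^2$ for a random walk. Finally, van de Geer and B\"uhlmann (2013) analyze the structure that maximizes a penalized likelihood. No efficient algorithm is known to find that structure, and the corresponding discrete problem is NP-hard (Chickering et al., 2004). We know of no earlier polynomial-time method that uses $o(n^2)$ cases even for $d=2$ and condition number polynomial in $n$.

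In this paper, we give such a method for every $d$. When the condition number is polynomial in $n$, it uses $n^{2-1/(d+1)}$ cases, up to logarithmic factors. The exponent stays below $2$ for condition numbers as large as $\exp(n^{1/(d+1)})$. The method also nearly matches the worst-case guarantee of exhaustive search when no sparse network fits the data. Like the method of Abbeel et al.\ (2006) for discrete networks of bounded total degree, it returns a distribution and not a sparse structure.

The method lets each variable spread a unit of weight over its possible parent sets, with no regard for cycles. The likelihood is then easy to maximize, but the enlarged model can have as many dimensions as the complete network. Our main contribution is a penalty that removes most of this freedom. We draw a small random set of variables, and call a parent set {\em stable} if it cannot be improved by exchanges with that set. There are few stable parent sets. On the other hand, we show that acyclicity forces the parent sets of {\em every} well-fitting network to be close to stable ones on average. We therefore charge each parent set for its distance from stability. In this way the method benefits from acyclicity without finding an ordering.

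Several ingredients are borrowed. Weights on parent sets appear in the linear programs of Jaakkola et al.\ (2010), and Ng et al.\ (2020) use a log-determinant to soften the acyclicity constraint in a nonconvex program. Our precision matrices have bounded factor width in the sense of Boman et al.\ (2005). The closest statistical result is that of Soloff et al.\ (2020). They obtain a rate of $\sqrt{\log n/m}$ per variable for maximum likelihood over $M$-matrices, a cone of factor width two, and show that this estimator remains slow even when the variables are independent. Our count of stable parent sets is the random-sampling argument of Clarkson and Shor (1989). Our use of a random conditioning set is related to the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). The idea that a small $\ell_1$ penalty suffices for features near a low-dimensional subspace appears in Dalalyan et al.\ (2017).

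\section{Gaussian Belief Networks and Fractional Networks}

Let $x_1,\ldots,x_n$ be jointly normal with mean zero and nonsingular covariance matrix $\Sigma=(\sigma_{ij})$, and fix $d$ with $1\le d<n$. A prime denotes transposition, $|a|$ is the Euclidean length of a vector, $\|\cdot\|_F$ is the Frobenius norm, and $\|a\|_M^2=a'Ma$. The letter $C$ denotes an absolute constant whose value may change from line to line.

We measure the error of a precision matrix $W$ by
\[
L(W)=\tr(\Sigma W)-\ln\det(\Sigma W)-n .
\]
This loss is twice the Kullback--Leibler divergence $\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,W^{-1})\big)$. For the complete network, fitted by maximum likelihood to $m\gg n$ cases, the expected loss is about $n(n+1)/(2m)$, whatever $\Sigma$ is.

A {\em family} is a pair $f=(i,\Pi)$, where $\Pi$ is a set of at most $d$ indices other than $i$. The number $N$ of families is at most $n^{d+1}$. A {\em structure} $G$ consists of one family $(i,\Pi_i)$ for each $i$, such that the arcs from each $\Pi_i$ to $i$ form no directed cycle. Thus, all our structures have at most $d$ parents per variable.

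Write $v(i\mid U)$ for the conditional variance of $x_i$ given the variables indexed by $U$. The best Gaussian belief network with structure $G$ uses the true regression of each variable on its parents, and its loss is
\begin{equation}\label{eq:LG}
L_G=\sum_{i=1}^n \ln v(i\mid\Pi_i)-\ln\det\Sigma .
\end{equation}
We put $L^*=\min_G L_G$. The distribution is represented by some structure exactly when $L^*=0$.

The only other feature of $\Sigma$ that enters our bounds is
\begin{equation}\label{eq:Lambda}
\Lambda=\frac1n\Big(\sum_{i=1}^n\ln\sigma_{ii}-\ln\det\Sigma\Big).
\end{equation}
This quantity is nonnegative, does not depend on the units of measurement, and is at most the logarithm of the condition number of $\Sigma$. If $L_G=0$, then $\Lambda$ is the average of $\ln\big(\sigma_{ii}/v(i\mid\Pi_i)\big)$. For example, if no variable has more than $99\%$ of its variance explained by its parents, then $\Lambda<5$, however large the condition number may be.

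Suppose now that each family $f=(i,\Pi)$ has been assigned a linear regression, with residual $r_f'x$ and variance $\hat v_f$. The vector $r_f$ has entry $1$ in position $i$ and vanishes outside $\Pi\cup\{i\}$. Put $u_f=r_f/\sqrt{\hat v_f}$. The recursion of Shachter and Kenley (1989), when unrolled, says that the precision matrix of a network is the sum of $u_fu_f'$ over its families. This sum makes no reference to an ordering, which suggests the following definition.

A {\em fractional network} is a vector $\lambda=(\lambda_f)$ of nonnegative weights such that $\sum_\Pi\lambda_{(i,\Pi)}=1$ for each $i$. Its precision matrix is
\[
W(\lambda)=\sum_f\lambda_f\,u_fu_f' .
\]
When $W(\lambda)$ is nonsingular, the corresponding density is the normalized product of the regression densities raised to the powers $\lambda_f$. A structure $G$ gives a fractional network $\lambda^G$ with weights zero and one. The matrix with rows $r_f'$, $f\in G$, is unit triangular in a topological order, so that
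\begin{equation}\label{eq:det}
\det W(\lambda^G)=\prod_{f\in G}\hat v_f^{-1}.
\end{equation}

\section{A Metric for Fractional Networks}

Our results require two assumptions. Put
\[
\ell=(2d+1)\ln n+6,\qquad \tau=\sqrt{\ell/m}.
\]

\begin{assumption}\label{as:sample}
The database consists of $2m$ independent complete cases from $N(0,\Sigma)$, where $\Sigma$ is unknown and nonsingular.
\end{assumption}

\begin{assumption}\label{as:size}
The number of cases satisfies $m\ge 10^4\ell$; that is, $\tau\le 1/100$.
\end{assumption}

\noindent We treat an unknown mean in Section~\ref{sec:comp}, and we make no attempt to optimize constants. Let $S_1$ and $S_2$ be the averages of $xx'$ over the two halves of the database. The metric is built in three steps.

First, we fit every family to the first half by least squares. For a set $U$ of at most $2d$ indices other than $i$, let $\hat v(i\mid U)$ be the minimum of $\|r\|_{S_1}^2$ over vectors $r$ that have entry $1$ in position $i$ and vanish outside $U\cup\{i\}$. For $f=(i,\Pi)$, we put $\hat v_f=\hat v(i\mid\Pi)$ and let $r_f$ be the minimizer. Hence $\|u_f\|_{S_1}=1$. We rank the parent sets of each variable by increasing $\hat v_f$, and break ties by a fixed rule.

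Second, we draw a set $T$ of {\em challengers}, independently of the data. Each index belongs to $T$ independently with probability
\[
p=\min\{\tfrac12,\ \tau^{2/(2d+1)}\}.
\]
For $f=(i,\Pi)$, let $f^+=(i,\Pi^+)$, where $\Pi^+$ is the best-ranked parent set contained in $(\Pi\cup T)\setminus\{i\}$. We call $f$ {\em stable} if $f^+=f$. Because $\Pi^+\cup T\subseteq\Pi\cup T$, the family $f^+$ is always stable. The {\em instability} of $f$ is
\[
g_f=\min_{t\in\mathbb R}\|u_f-t\,u_{f^+}\|_{S_1}=\sqrt{1-(u_f'S_1u_{f^+})^2}\ \in[0,1].
\]

Third, we score each fractional network on the second half of the database:
\begin{equation}\label{eq:F}
F(\lambda)=\tr\big(S_2W(\lambda)\big)-\ln\det W(\lambda)+\pen(\lambda),
\qquad
\pen(\lambda)=10\tau\sum_f g_f\lambda_f .
\end{equation}
Lower scores are better, and $F=\infty$ when $W(\lambda)$ is singular. The function $F$ is convex. We let $\hat\lambda$ be the approximate minimizer computed in Section~\ref{sec:comp}, and return $\hat W=W(\hat\lambda)$. The only inputs to the method are the database and $d$.

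\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:sample} and~\ref{as:size}, the matrix $\hat W$ is computed with a number of arithmetic operations polynomial in $n^d$ and $m$. With probability at least $0.9$, it satisfies both
\begin{align}
L(\hat W)&\le L^*+C\,n\tau, \label{eq:slow}\\
L(\hat W)&\le L^*+C\big(R+\sqrt{R\,L^*}\,\big), \label{eq:fast}
\end{align}
where
\[
R=n\sqrt{1+\Lambda}\;\tau^{1+1/(2d+1)}=n\sqrt{1+\Lambda}\;(\ell/m)^{(d+1)/(2d+1)} .
\]
\end{theorem}

\noindent Setting $L^*=0$ in Equation~\ref{eq:fast} and solving for $m$, we obtain the bound in the abstract.

\begin{corollary}\label{cor:main}
Suppose that the data come from a Gaussian belief network with at most $d$ parents per variable. If $0<\epsilon\le n$ and
\[
m\ \ge\ C\,\ell\,\big(n\sqrt{1+\Lambda}/\epsilon\big)^{2-1/(d+1)},
\]
then $L(\hat W)\le\epsilon$ with probability at least $0.9$.
\end{corollary}

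\noindent By Pinsker's inequality, the total variation distance is then at most $\sqrt\epsilon/2$. For fixed $d$ and $\epsilon$, the number of cases is $O(n^{2-1/(2(d+1)^2)}\log n)$ even when $\Lambda=n^{1/(d+1)}$. The rest of this section proves Theorem~\ref{thm:main}.

\subsection{Arbitrary Normal Distributions}

We use the following bound of Davidson and Szarek (2001, Theorem II.13). If an $m\times k$ matrix, $k\le m$, has independent standard normal entries, then all its singular values lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. We apply it with $t=\sqrt{2\ell}$ to each set of $k=\min\{n,2d+1\}\le\ell$ variables, after transforming their covariance matrix to the identity. There are at most $n^{2d+1}$ such sets. Therefore, except with probability $2e^{-6}$,
\begin{equation}\label{eq:E1}
\big|\,\|a\|_{S_1}^2-\|a\|_\Sigma^2\,\big|\le5\tau\|a\|_\Sigma^2
\quad\text{whenever $a$ has at most $2d+1$ nonzero entries.}
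\end{equation}
Taking minima over $a$, we see that Equation~\ref{eq:E1} implies
\begin{equation}\label{eq:var}
1-5\tau\le\frac{\hat v(i\mid U)}{v(i\mid U)}\le1+5\tau
\quad\text{whenever $U$ has at most $2d$ elements.}
\end{equation}

Our first proposition says that little is lost by fitting the regressions in advance.

\begin{proposition}\label{prop:fit}
If Equation~\ref{eq:E1} holds, then $L(W(\lambda^G))\le L_G+70n\tau^2$ for every structure $G$.
\end{proposition}

\pf For $f=(i,\Pi_i)\in G$, let $r_f^*$ be the residual vector of the true regression. Put $v_f=\|r_f^*\|_\Sigma^2$, $y_f=v_f/\hat v_f$, and $h_f=r_f-r_f^*$. The vector $h_f$ vanishes outside $\Pi_i$, so the normal equations give $h_f'S_1r_f=0$ and $h_f'\Sigma r_f^*=0$. Consequently,
\[
(1-5\tau)\|h_f\|_\Sigma^2\le h_f'S_1h_f=-h_f'(S_1-\Sigma)r_f^*\le5\tau\|h_f\|_\Sigma\sqrt{v_f}.
\]
The last step uses Equation~\ref{eq:E1} as a bound on the operator norm of a symmetric form on the coordinates $\Pi_i\cup\{i\}$. With Equation~\ref{eq:var}, we obtain $\|h_f\|_\Sigma^2/\hat v_f\le30\tau^2$ and $y_f-1-\ln y_f\le(y_f-1)^2\le36\tau^2$. Because $\|r_f\|_\Sigma^2=v_f+\|h_f\|_\Sigma^2$, Equations~\ref{eq:LG} and~\ref{eq:det} give
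\[
L(W(\lambda^G))=L_G+\sum_{f\in G}\Big(y_f-1-\ln y_f+\|h_f\|_\Sigma^2/\hat v_f\Big),
\]
and the claim follows. \qed

It is convenient to change coordinates so that the true covariance matrix is the identity. Define
\[
a_f=\Sigma^{1/2}u_f,\qquad A(\lambda)=\sum_f\lambda_fa_fa_f',\qquad Z=\Sigma^{-1/2}S_2\Sigma^{-1/2}-I,
\]
and abbreviate $L(W(\lambda))$ to $L(\lambda)$. Then $L(\lambda)=\tr A(\lambda)-\ln\det A(\lambda)-n$, and
\begin{equation}\label{eq:decomp}
F(\lambda)=L(\lambda)+\tr\big(ZA(\lambda)\big)+\pen(\lambda)+n+\ln\det\Sigma .
\end{equation}
The matrix $Z$ is the sampling error in the second half of the database. It is independent of $S_1$ and $T$. We control it with the following standard estimate, which we prove in the Appendix.

\begin{theorem}\label{thm:conc}
Let $\Phi$ be a fixed linear map from the symmetric $n\times n$ matrices, with the Frobenius norm, to a Euclidean space. Let $\|\Phi\|_{HS}$ be its Hilbert--Schmidt norm. Then $|\Phi(Z)|\le5\tau\|\Phi\|_{HS}$, except with probability $e^{-\ell}$.
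\end{theorem}

\noindent Conditioning on $S_1$ and applying this theorem to each family, we find that
\begin{equation}\label{eq:E2}
|a_f'Za_f|\le5\tau|a_f|^2\quad\text{for all }f,
\end{equation}
except with probability $Ne^{-\ell}\le e^{-6}$. We show in Section~\ref{sec:comp} that Equations~\ref{eq:E1} and~\ref{eq:E2} imply
\begin{equation}\label{eq:opt}
F(\hat\lambda)\le F(\lambda)+5n\tau^2\quad\text{for every fractional network }\lambda .
\end{equation}

The first bound of Theorem~\ref{thm:main} now follows. Equation~\ref{eq:E1} gives $|a_f|^2\le1/(1-5\tau)\le1.06$. The weights of a fractional network sum to $n$, so $|\tr(ZA(\lambda))|\le6n\tau$ and $0\le\pen(\lambda)\le10n\tau$ for all $\lambda$. Choose $G$ with $L_G=L^*$, and put $\lambda=\lambda^G$ in Equation~\ref{eq:opt}. Equation~\ref{eq:decomp} and Proposition~\ref{prop:fit} yield
\[
L(\hat\lambda)\le L^*+22n\tau+75n\tau^2,
\]
which is Equation~\ref{eq:slow}.

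This bound makes the excess loss per variable small as soon as $m$ is a large multiple of $d\log n$. It makes the total excess loss small only when $m$ exceeds $n^2$. To do better, we must use the penalty.

\subsection{Stable Families}

We first show that few families are stable. The argument applies to any ranking.

\begin{proposition}\label{prop:count}
Given $S_1$, the expected number of stable families is at most $np^{-d}$.
\end{proposition}

\pf Fix $i$. A parent set $\Pi$ is the best-ranked one contained in $T\setminus\{i\}$ if and only if $\Pi\subseteq T$ and $(i,\Pi)$ is stable. The stability of $(i,\Pi)$ depends only on $T\setminus\Pi$, so these two events are independent. Exactly one parent set is best, because the empty set is always available. Hence,
\[
1=\sum_\Pi\Pr\{\Pi\subseteq T\}\Pr\{(i,\Pi)\text{ is stable}\}\ge p^d\sum_\Pi\Pr\{(i,\Pi)\text{ is stable}\}.
\]
Summing over $i$ completes the proof. \qed

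The families of the true network need not be stable, because descendants of $x_i$ can predict it much better than its parents do. The next proposition shows that a small random set of challengers has little such advantage on average. For a structure $G$, define
\[
J_i=\ln\frac{v(i\mid\Pi_i)}{v\big(i\mid(\Pi_i\cup T)\setminus\{i\}\big)}\ \ge0 .
\]

\begin{proposition}\label{prop:info}
For every structure $G$,
\[
\E\sum_{i=1}^nJ_i\le L_G+\frac{p}{1-p}\,n\Lambda .
\]
\end{proposition}

\pf Fix $T$. List the members of $T$ first, and then the remaining variables in a topological order of $G$. In this ordering, as in any other, $\det\Sigma$ is the product of the conditional variances of the variables given their predecessors. The predecessors of a variable $i\notin T$ include $\Pi_i\cup T$. Conditioning cannot increase a variance, so
\[
\ln\det\Sigma\le\sum_{i\in T}\ln\sigma_{ii}+\sum_{i\notin T}\big(\ln v(i\mid\Pi_i)-J_i\big).
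\]
Substituting Equation~\ref{eq:LG}, we obtain
\[
\sum_{i\notin T}J_i\le L_G+\sum_{i\in T}\ln\frac{\sigma_{ii}}{v(i\mid\Pi_i)} .
\]
We now take expectations. Because $J_i$ depends only on $T\setminus\{i\}$, the left side has expectation $(1-p)\,\E\sum_iJ_i$. By Equations~\ref{eq:LG} and~\ref{eq:Lambda}, the right side has expectation $L_G+p(n\Lambda-L_G)$. Dividing by $1-p$ gives the result. \qed

When the challengers barely improve a regression, they barely move its residual.

\begin{proposition}\label{prop:angle}
If Equation~\ref{eq:E1} holds, then $g_f^2\le4J_i+44\tau$ for each family $f=(i,\Pi_i)$ of $G$.
\end{proposition}

\pf Let $U=\Pi_i\cup\Pi_i^+$, and let $r$ be the least-squares residual vector of $x_i$ on $U$ in the first half of the database. By the Pythagorean theorem,
\[
\|r_f-r\|_{S_1}^2=\hat v_f-\hat v(i\mid U),\qquad
\|r_{f^+}-r\|_{S_1}^2=\hat v_{f^+}-\hat v(i\mid U).
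\]
The second quantity is no larger than the first, because $\hat v_{f^+}\le\hat v_f$. Therefore,
\[
g_f^2\le\frac{\|r_f-r_{f^+}\|_{S_1}^2}{\hat v_f}\le4\Big(1-\frac{\hat v(i\mid U)}{\hat v_f}\Big)\le4\ln\frac{\hat v_f}{\hat v(i\mid U)} .
\]
The set $U$ has at most $2d$ elements and lies in $(\Pi_i\cup T)\setminus\{i\}$. By Equation~\ref{eq:var}, the last logarithm is at most $J_i+\ln\frac{1+5\tau}{1-5\tau}\le J_i+11\tau$. \qed

\subsection{Distributions Close to a Sparse Network}

Let $K$ be the dimension of the linear span of the matrices $a_fa_f'$ with $f$ stable. The sampling error within this span costs about $K\tau^2$, as it would in a model with $K$ parameters. The penalty pays for the sampling error outside the span. The following theorem, proved in the Appendix, makes this statement precise.

\begin{theorem}\label{thm:noise}
Fix $\gamma>0$, a set $T$, and a matrix $S_1$ satisfying Equation~\ref{eq:E1}. Except with probability $3e^{-6}$ over $S_2$, there is a number $c$ such that every fractional network with nonsingular $W(\lambda)$ satisfies
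\[
\big|\tr\big(ZA(\lambda)\big)-c\big|\le\pen(\lambda)+7\gamma L(\lambda)+30(n+K)\tau^2/\gamma .
\]
\end{theorem}

We can now derive Equation~\ref{eq:fast}. If $\tau^{2/(2d+1)}>1/2$, then $n\tau\le\sqrt2R$, and Equation~\ref{eq:slow} suffices. So suppose that $p=\tau^{2/(2d+1)}\le1/2$. This choice of $p$ gives
\begin{equation}\label{eq:balance}
\tau\le p,\qquad n\tau\sqrt{p(1+\Lambda)}=R,\qquad n\tau^2\le np^{-d}\tau^2\le R .
\end{equation}

Fix a structure $G$ with $L_G=L^*$. By Propositions~\ref{prop:count} and~\ref{prop:info} and Markov's inequality,
\begin{equation}\label{eq:markov}
K\le25np^{-d}\qquad\text{and}\qquad\sum_iJ_i\le25(L^*+2pn\Lambda),
\end{equation}
except with probability $0.08$. The first inequality gives $(n+K)\tau^2\le26R$. The second, together with Proposition~\ref{prop:angle} and the Cauchy--Schwarz inequality, gives
\begin{align}
\pen(\lambda^G)&\le10\tau\Big(n\sum_{f\in G}g_f^2\Big)^{1/2}
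\le C\tau\sqrt{nL^*}+Cn\tau\sqrt{p\Lambda+\tau}\nonumber\\
&\le C\big(\sqrt{RL^*}+R\big),\label{eq:penG}
\end{align}
where the last step uses Equation~\ref{eq:balance}.

We apply Theorem~\ref{thm:noise} with $\gamma=\frac1{14}\sqrt{R/(R+L^*)}$, a number that does not depend on the data. Put $\lambda=\lambda^G$ in Equation~\ref{eq:opt}, expand both sides by Equation~\ref{eq:decomp}, and bound the two trace terms by the theorem. The number $c$ cancels, as does $\pen(\hat\lambda)$, and we are left with
\[
(1-7\gamma)L(\hat\lambda)\le(1+7\gamma)L(\lambda^G)+2\pen(\lambda^G)+60(n+K)\tau^2/\gamma+5n\tau^2 .
\]
Because $7\gamma\le1/2$, we have $(1+7\gamma)/(1-7\gamma)\le1+28\gamma$. Proposition~\ref{prop:fit} and Equation~\ref{eq:penG} therefore yield
\[
L(\hat\lambda)\le L^*+28\gamma L^*+C\big(R+\sqrt{RL^*}\,\big)+CR/\gamma .
\]
Finally, $\gamma L^*\le\sqrt{RL^*}$ and $R/\gamma\le14(R+\sqrt{RL^*})$, which proves Equation~\ref{eq:fast}.

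We have used Equations~\ref{eq:E1}, \ref{eq:E2}, and~\ref{eq:markov} and Theorem~\ref{thm:noise}. The probability that any of them fails is at most $6e^{-6}+0.08<0.1$.

\subsection{Computing the Estimate}\label{sec:comp}

It remains to establish Equation~\ref{eq:opt} and the running time. We count operations on real numbers, including square roots. The quantities $u_f$ and $g_f$ are found by enumeration. The program can be solved by elementary means, in a number of steps that does not depend on $\Sigma$.

Let $N_0=N/n$ be the number of parent sets of one variable, and let $\Delta$ be the set of fractional networks whose weights are all at least $\tau^2/N_0$. On $\Delta$, the matrix $W(\lambda)$ is nonsingular, because the families with no parents contribute a positive diagonal matrix. Write
\[
F(\lambda)=\sum_fc_f\lambda_f-\ln\det W(\lambda),\qquad c_f=u_f'S_2u_f+10\tau g_f .
\]
Equations~\ref{eq:E1} and~\ref{eq:E2} imply $0\le c_f\le2$.

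For any fractional network $\lambda$, the weights $\tilde\lambda_f=(1-\tau^2)\lambda_f+\tau^2/N_0$ lie in $\Delta$, and $W(\tilde\lambda)-(1-\tau^2)W(\lambda)$ is positive semidefinite. Hence,
\[
F(\tilde\lambda)\le F(\lambda)+2n\tau^2-n\ln(1-\tau^2)\le F(\lambda)+4n\tau^2 .
\]
It therefore suffices to minimize $F$ over $\Delta$ to within $n\tau^2$.

The partial derivatives of $F$ are $c_f-u_f'W(\lambda)^{-1}u_f$. Because $W(\lambda)-\lambda_fu_fu_f'$ is positive semidefinite, we have $u_f'W(\lambda)^{-1}u_f\le1/\lambda_f$. Thus, the gradient on $\Delta$ has length at most $B=\sqrt N\,N_0/\tau^2$. The set $\Delta$ is a product of simplices and has diameter at most $\sqrt{2n}$. After $t$ steps of projected gradient descent with step size $\sqrt{2n/t}/B$, the average of the iterates is within $B\sqrt{2n/t}$ of the minimum. We take $t=\lceil2N_0^3/\tau^8\rceil$, which is polynomial in $n^d$ and $m$, and let $\hat\lambda$ be this average. Equation~\ref{eq:opt} follows, and the proof of Theorem~\ref{thm:main} is complete.

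An unknown mean $\mu$ costs one more case. From $2m+1$ cases, orthonormal contrasts give $2m$ independent cases from $N(0,\Sigma)$, which are also independent of the sample mean $\bar x$. We compute $\hat W$ from the contrasts and return $N(\bar x,\hat W^{-1})$. The loss increases by $(\bar x-\mu)'\hat W(\bar x-\mu)$. Under Equation~\ref{eq:E1}, the conditional expectation of this term is $\tr(\Sigma\hat W)/(2m+1)\le n/m$, which is smaller than the error terms in Theorem~\ref{thm:main}.

\section{A Limit on Search}

Equation~\ref{eq:slow} holds for every normal distribution. We now show that a search for a single structure cannot promise much more, whatever metric it uses and however long it runs. Wang et al.\ (2024) prove a bound of this kind for trees. Our proof follows theirs in combining many independent two-point testing problems.

\begin{theorem}\label{thm:lower}
Let $n\ge d+2$, and consider any rule, possibly randomized, that maps $2m$ cases to a structure $\hat G$. There is a covariance matrix with condition number at most $3$ for which, with probability at least $1/4$,
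\[
L_{\hat G}\ge L^*+\frac{n}{128(d+2)^3\sqrt m}.
\]
\end{theorem}

\pf Put $k=d+2$, $\alpha=1/(2k)$, and $h=1/(2\sqrt m)$. Form $b=\lfloor n/k\rfloor$ independent blocks of $k$ variables, and let any remaining variables be independent standard normals. Each block receives an independent uniform label $s\in\{1,2\}$. Its precision matrix $W_s=(w_{ij})$ has unit diagonal and off-diagonal entries $\alpha$, except that $w_{sk}=w_{ks}=\alpha(1-h)$. All eigenvalues lie in $[1/2,3/2]$.

Parents in other blocks do not affect a conditional variance, so the loss of a structure is a sum over blocks. Within a block, list the variables in a topological order. The loss of the block is the sum of the nonnegative terms $\ln\big(v(i\mid\Pi_i)/v(i\mid\text{predecessors of }i)\big)$. The last variable $i$ has at most $k-2$ parents, so some other variable $j$ of the block is not its parent. The partial correlation of $x_i$ and $x_j$ is $-w_{ij}$, so the term for $i$ is at least $-\ln(1-w_{ij}^2)$.

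Conversely, a complete network on the block with $i$ last, less the arc from $j$ to $i$, has exactly this loss and at most $d$ parents per variable. The best pair to omit is therefore $\{s,k\}$. Any other pair adds at least $\alpha^2-\alpha^2(1-h)^2\ge\alpha^2h$ to the loss. For each block, extract a pair $\{i,j\}$ from $\hat G$ in this way by a fixed rule, and call the block an {\em error} if the pair is not $\{s,k\}$.

The eigenvalues $\delta_j$ of $W_1^{-1/2}(W_2-W_1)W_1^{-1/2}$ satisfy $\sum_j\delta_j^2\le16\alpha^2h^2\le4h^2/9$. The Kullback--Leibler divergence between the two possible distributions of a block's $2m$ cases is thus
\[
m\sum_j\big(\delta_j-\ln(1+\delta_j)\big)\le m\sum_j\delta_j^2\le1/9 .
\]
By Pinsker's inequality, their total variation distance is less than $1/4$. The other blocks carry no information about the label, so each block is an error with probability at least $3/8$. There are at most $b$ errors, so there are at least $b/8$ with probability at least $2/7$. The same holds for some fixed choice of the labels. Because $b\ge n/(2k)$, the excess loss is then at least $b\alpha^2h/8\ge n/(128k^3\sqrt m)$. \qed

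\section{Summary and Future Work}

We have shown that the statistical advantage of a sparse Gaussian network does not depend on finding its structure. One convex program learns such a network from polynomially fewer cases than the complete network requires, even when the condition number is as large as $\exp(n^{1/(d+1)})$. For arbitrary normal data, its worst-case guarantee is nearly that of the best possible search. The first result rests on two facts: few families survive a random set of challengers, and the families of a well-fitting acyclic network nearly do.

We have not shown that the exponent $2-1/(d+1)$ is optimal. For $d=1$ it is not, because trees can be learned from a nearly linear number of cases. Whether a polynomial-time method can do the same for $d\ge2$ remains open. We also do not know whether $\Lambda$ can be removed from Corollary~\ref{cor:main}. If the variances grow exponentially along a path through all the variables, then $\Lambda$ is of order $n$, and our second bound does not improve on the complete network.

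Finally, a fractional network is a device for prediction. Its weights are not posterior probabilities of arcs, and they have no causal meaning. It would be useful to know when a sparse structure can be recovered from them.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbeel, P., Koller, D., and Ng, A. (2006). Learning factor graphs in polynomial time and sample complexity. {\em Journal of Machine Learning Research}, 7.
\item Bhattacharyya, A., Choo, D., Gajjala, R., Gayen, S., and Wang, Y. (2022). Learning sparse fixed-structure Gaussian Bayesian networks. arXiv:2107.10450.
\item Boman, E., Chen, D., Parekh, O., and Toledo, S. (2005). On factor width and symmetric $H$-matrices. {\em Linear Algebra and its Applications}, 405.
\item Chickering, D., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. {\em Journal of Machine Learning Research}, 5.
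\item Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. {\em Discrete and Computational Geometry}, 4.
\item Dalalyan, A., Hebiri, M., and Lederer, J. (2017). On the prediction performance of the Lasso. {\em Bernoulli}, 23.
\item Daskalakis, C., Kandiros, V., and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
\item Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, volume 1.
\item Geiger, D. and Heckerman, D. (1994). Learning Gaussian networks. In {\em Uncertainty in Artificial Intelligence}. Revised version, arXiv:1302.6808.
\item Ghoshal, A. and Honorio, J. (2017). Learning identifiable Gaussian Bayesian networks in polynomial time and sample complexity. arXiv:1703.01196.
\item Jaakkola, T., Sontag, D., Globerson, A., and Meila, M. (2010). Learning Bayesian network structure using LP relaxations. In {\em Artificial Intelligence and Statistics}.
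\item Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. {\em Journal of Machine Learning Research}, 8.
\item Montanari, A. (2008). Estimating random variables from random sparse observations. {\em European Transactions on Telecommunications}, 19.
\item Ng, I., Ghassami, A., and Zhang, K. (2020). On the role of sparsity and DAG constraints for learning linear DAGs. In {\em Neural Information Processing Systems}.
\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In {\em Symposium on Discrete Algorithms}.
\item Rothman, A., Bickel, P., Levina, E., and Zhu, J. (2008). Sparse permutation invariant covariance estimation. {\em Electronic Journal of Statistics}, 2.
\item Shachter, R. and Kenley, C. (1989). Gaussian influence diagrams. {\em Management Science}, 35.
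\item Soloff, J., Guntuboyina, A., and Jordan, M. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.
\item van de Geer, S. and B\"uhlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. {\em Annals of Statistics}, 41.
\item Wang, Y., Gao, M., Tai, W. M., Aragam, B., and Bhattacharyya, A. (2024). Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380.
\end{list}
\normalsize

\section*{Appendix}

\noindent{\bf Theorem~\ref{thm:conc}} {\em For a fixed linear map $\Phi$, we have $|\Phi(Z)|\le5\tau\|\Phi\|_{HS}$, except with probability $e^{-\ell}$.}
\medskip

\pf First consider $X=\tr(MZ)$, where $M$ is symmetric and $\|M\|_F=1$. Let $\mu_j$ be the eigenvalues of $M$. Then $X$ has the distribution of $m^{-1}\sum_{t=1}^m\sum_j\mu_j(z_{tj}^2-1)$, where the $z_{tj}$ are independent standard normals. For $|s|\le1/4$,
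\[
\ln\E\,e^{s(z^2-1)}=-s-\tfrac12\ln(1-2s)\le2s^2 .
\]
Hence $\E\,e^{sX}\le e^{2s^2/m}$ for $|s|\le m/4$. Take $s=\sqrt{m\ell}/2$, and use the inequality $y^\ell\le(\ell/(es))^\ell e^{sy}$ for $y\ge0$. We obtain $\E|X|^\ell\le2(2\tau/e)^\ell e^{\ell/2}$, so that $(\E|X|^\ell)^{1/\ell}\le1.8\tau$.

In general, the coordinates of $\Phi(Z)$ have the form $\tr(M_jZ)$ with $M_j$ symmetric and $\sum_j\|M_j\|_F^2=\|\Phi\|_{HS}^2$. Minkowski's inequality with exponent $\ell/2$, applied to the sum of their squares, gives $(\E|\Phi(Z)|^\ell)^{1/\ell}\le1.8\tau\|\Phi\|_{HS}$. Because $1.8e<5$, Markov's inequality completes the proof. \qed

\noindent{\bf Theorem~\ref{thm:noise}} {\em Fix $\gamma>0$, a set $T$, and a matrix $S_1$ satisfying Equation~\ref{eq:E1}. Except with probability $3e^{-6}$ over $S_2$, there is a number $c$ such that every fractional network with nonsingular $W(\lambda)$ satisfies}
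\[
\big|\tr\big(ZA(\lambda)\big)-c\big|\le\pen(\lambda)+7\gamma L(\lambda)+30(n+K)\tau^2/\gamma .
\]

\pf Let $B_1,\ldots,B_K$ be an orthonormal basis, in the Frobenius inner product, of the span of the matrices $a_fa_f'$ with $f$ stable. Let $\mathcal P$ be the orthogonal projection onto this span. The matrix $V=\sum_jB_j^2$ is positive semidefinite and has trace $K$.

When $m$ is small compared with $n$, the directions in which $V$ is large need separate treatment. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the span of the eigenvectors of $V$ with eigenvalue greater than $\gamma^2/\tau^2$, and put $Q=I-P$. Then
\begin{equation}\label{eq:PQ}
\|P\|_F\le\tau\sqrt K/\gamma,\qquad\|V^{1/2}Q\|_F\le\sqrt K,\qquad\|V^{1/2}Q\|_{\mathrm{op}}\le\gamma/\tau .
\end{equation}
None of these objects depends on $Z$. Define $Y=Q\,\mathcal P(Z)\,Q$ and $c=\tr Y$.

We begin with bounds for a single family. If $b$ is an orthogonal projection of $a_f$, then
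\begin{equation}\label{eq:rankone}
\|a_fa_f'-bb'\|_F^2=|a_f|^4-|b|^4\le2|a_f|^2|a_f-b|^2\le\big(1.5\,|a_f-b|\big)^2 .
\end{equation}
Let $b$ be the projection of $a_f$ onto the line through $a_{f^+}$. Every vector $u_f-t\,u_{f^+}$ has at most $2d+1$ nonzero entries, so Equation~\ref{eq:E1} gives $|a_f-b|\le g_f/\sqrt{1-5\tau}$. Because $f^+$ is stable, $bb'$ lies in the range of $\mathcal P$. Thus,
\[
\|a_fa_f'-\mathcal P(a_fa_f')\|_F\le2g_f .
\]
Equation~\ref{eq:rankone} with $b=Qa_f$ gives $\|a_fa_f'-Qa_fa_f'Q\|_F\le2|Pa_f|$. Now $a_f'(Z-Y)a_f=\tr(M_fZ)$, where
\[
M_f=\big(a_fa_f'-\mathcal P(a_fa_f')\big)+\mathcal P\big(a_fa_f'-Qa_fa_f'Q\big),
\]
and we have shown that $\|M_f\|_F\le2g_f+2|Pa_f|$.

The map $Z\mapsto Ya_f$ has squared Hilbert--Schmidt norm at most $\sum_j|B_jQa_f|^2=|V^{1/2}Qa_f|^2$. The map $Z\mapsto Y$ has squared Hilbert--Schmidt norm at most $K$. By $2N+1$ applications of Theorem~\ref{thm:conc}, the following hold for all $f$, except with probability $(2N+1)e^{-\ell}\le3e^{-6}$:
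\begin{align}
|a_f'(Z-Y)a_f|&\le10\tau\big(g_f+|Pa_f|\big),\label{eq:n1}\\
|Ya_f|&\le5\tau\,|V^{1/2}Qa_f|,\label{eq:n2}\\
\|Y\|_F&\le5\tau\sqrt K.\label{eq:n3}
\end{align}

The rest of the argument is deterministic. Fix $\lambda$, and write $A=A(\lambda)$ and $L=L(\lambda)$. Applying the inequality $(\sqrt y-1)^2\le y-1-\ln y$ to the eigenvalues of $A$, we obtain
\begin{equation}\label{eq:root}
\|A^{1/2}-I\|_F\le\sqrt L .
\end{equation}
We split the quantity of interest as
\[
\tr(ZA)-c=\tr\big((Z-Y)A\big)+\tr\big(Y(A-I)\big).
\]

For the first term, the Cauchy--Schwarz inequality and Equations~\ref{eq:PQ} and~\ref{eq:root} give
\[
\sum_f\lambda_f|Pa_f|\le\sqrt n\,\|PA^{1/2}\|_F\le\sqrt n\,\big(\tau\sqrt K/\gamma+\sqrt L\,\big).
\]
By Equation~\ref{eq:n1}, therefore,
\begin{equation}\label{eq:first}
\big|\tr\big((Z-Y)A\big)\big|\le\pen(\lambda)+10\tau^2\sqrt{nK}/\gamma+10\tau\sqrt{nL}.
\end{equation}

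For the second term, Equations~\ref{eq:PQ}, \ref{eq:n2}, and~\ref{eq:root} give
\[
\|YA^{1/2}\|_F=\Big(\sum_f\lambda_f|Ya_f|^2\Big)^{1/2}\le5\tau\|V^{1/2}QA^{1/2}\|_F\le5\tau\sqrt K+5\gamma\sqrt L .
\]
Writing $A-I=(A^{1/2}+I)(A^{1/2}-I)$ and using Equations~\ref{eq:n3} and~\ref{eq:root}, we get
\begin{equation}\label{eq:second}
\big|\tr\big(Y(A-I)\big)\big|\le\big(\|YA^{1/2}\|_F+\|Y\|_F\big)\sqrt L\le10\tau\sqrt{KL}+5\gamma L .
\end{equation}

We add Equations~\ref{eq:first} and~\ref{eq:second}. The inequalities $10\sqrt{nK}\le5(n+K)$ and $10\tau\sqrt{sL}\le\gamma L+25s\tau^2/\gamma$, the latter for $s=n$ and $s=K$, then give the stated bound. \qed

\end{document}
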